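# Realization of algebraic functions by diagonal scaling of Hadamard powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling the $p$th Hadamard power of a non-negative matrix to bistochastic form yields a path $X(p)$ which leads to the solution of an optimal assignment problem. We determine which functions of $p$ occur as an entry of such a path. For rational costs they are, apart from the constants $0$ and $1$, exactly the real analytic functions from $\mathbb R$ to $(0,1)$ that are algebraic over $\mathbb Q(e^{-p})$. For arbitrary costs the answer is similar, with a regularity condition at infinity. In particular, the entries of the limits $X(\infty)$, and those of the Sinkhorn limits of zero-one matrices, are exactly the algebraic numbers of $[0,1]$. The construction rests on an identity relating the derivatives of a polynomial to the descents of permutations.

*Keywords:* optimal assignment; entropy maximization; matrix scaling; Sinkhorn limit; Nash function; universality.

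## 1. Introduction

Diagonal scaling is a standard way of approximating assignment and transport problems. Given a non-negative matrix $A=(a_{ij})$ with total support, one forms the Hadamard power $A^{(p)}=(a_{ij}^p)$ and rescales its rows and columns to obtain a bistochastic matrix $X(p)$. This matrix solves the entropic regularization, at temperature $1/p$, of the assignment problem with costs $-\log a_{ij}$.

Much is known about the path $X(p)$ of a given matrix. It converges exponentially fast to the point $X(\infty)$ of maximal entropy in the optimal face; see Cominetti & San Martín (1994), and Weed (2018) for explicit bounds. Sharify, Gaubert & Grigori (2011) proved by o-minimality that each entry is a convergent generalized Dirichlet series for large $p$. Sturmfels et al. (2024) described the path by means of toric varieties. For a fixed $p$, Nathanson (2019) and Ekhad & Zeilberger (2019) computed the scalings of small matrices as algebraic numbers. Rowland & Wu (2024) proposed an explicit equation, of degree $\binom{2n-2}{n-1}$, for an entry of the scaling of an $n\times n$ matrix.

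These works start from the matrix. In this paper we start from the function, and ask which functions $f(p)$ are an entry of $X(p)$ for some $A$. As far as we know, this question has not been considered, even for constant functions. One might expect strong restrictions, since all the marginals are equal to one and every non-zero entry of $A^{(p)}$ is a single exponential with coefficient one. We show that for rational costs the only restrictions are analyticity, algebraicity and the bounds $0<f<1$. For instance, the real solution of
$$f^5+f=\frac1{1+e^{p}}$$
is an entry of $X(p)$, exactly and for all $p$, for some symmetric matrix $A$.

This is a universality theorem, of the kind known for planar linkages (Kapovich & Millson, 2002), Nash equilibria (Datta, 2003) and three-way transportation polytopes (De Loera & Onn, 2006). A usual method is to connect small devices, each performing one arithmetic operation. This is awkward for scaling, since connecting two matrices changes the scaling of both. We prescribe all the scaling factors at once instead, and solve a linear system for the matrix.

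In Section 2, we state the characterization for arbitrary costs (Theorem 2.4 and Corollary 2.5). We specialize it to rational costs (Corollary 2.6) and to the limit $X(\infty)$ (Corollary 2.7).

In Section 3, we realize an algebraic function of degree $d$ by scaling a matrix of order $(d+1)!$ whose entries are rational functions. The scaling factors are products of derivatives of a minimal polynomial, indexed by descent sets. In Section 4, we replace the entries by monomials.

In Section 5, we prove that our conditions are necessary. We also show that the coefficients of the Dirichlet series of Sharify et al. are algebraic numbers, and that this is essentially the only constraint on a finite initial part of the series.

## 2. Entry functions and algebraic functions

This section fixes the terminology, states the main theorem, and draws its consequences for the path $X(p)$.

### 2.1 Background results

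A non-zero non-negative square matrix has *total support* if each of its positive entries lies on a positive diagonal.

**Theorem 2.1** (Sinkhorn & Knopp, 1967). *Let $B$ be a non-negative square matrix. There are positive diagonal matrices $D_r,D_c$ such that $D_rBD_c$ is bistochastic if and only if $B$ has total support. The matrix $D_rBD_c$ is then unique.*

We denote this matrix by $\mathcal S(B)$. Thus $X(p)=\mathcal S(A^{(p)})$, which is defined for every real $p$ if zero entries are kept equal to zero.

A position is *proper* if its entry is non-zero and is not the only non-zero entry of its row. The entries of $\mathcal S(B)$ lie in $(0,1)$ at the proper positions, and equal $0$ or $1$ elsewhere. An *entry function* is a map $p\mapsto X(p)_{ij}$, $p\in\mathbb R$, where $A$ has total support and $(i,j)$ is proper. Entry functions are analytic, so they are determined by their values for $p>0$. The *odds* of $x\in(0,1)$ are $x/(1-x)$.

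**Theorem 2.2** (Pólya, 1928). *If a real form $Q(s_0,\dots,s_m)$ is positive on the standard simplex, then $(s_0+\dots+s_m)^rQ$ has non-negative coefficients for all large $r$.*

Let $t=(t_1,\dots,t_k)$ range over $\mathbb R_{>0}^k$, and put $u=-\log t$. We compactify this orthant in a smooth projective toric variety $Y$, given by a complete fan in the space of $u$. We denote by $Y_+$ the closure of the orthant in $Y(\mathbb R)$. For $k=1$, which suffices for rational costs, $Y=\mathbb P^1$ and $Y_+=[0,\infty]$. We use the following standard facts (Cox, Little & Schenck, 2011).

**(T1)** Each maximal cone defines a chart whose coordinates $q_1,\dots,q_k$ form a basis of the group of monomials in $t$. The cone is given by $q\in(0,1]^k$. A monomial which is at most one on the cone is a product of non-negative powers of the $q_i$. The compact set $Y_+$ meets the chart in $\{q\ge0\}$, and is covered by the cubes $[0,1]^k$ of the charts.

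**(T2)** Given finitely many rational linear forms in $u$, one can choose $Y$ so that none of them changes sign on any cone. The fan of $Y$ carries a concave function which is linear with integer coefficients on each maximal cone, with different linear parts on different cones.

**(T3)** Let $\alpha_0,\dots,\alpha_m$ be the lattice points of a lattice polytope whose normal fan is the fan of $Y$, and put
$$s_j=\frac{t^{\alpha_j}}{t^{\alpha_0}+\dots+t^{\alpha_m}},\qquad R=\mathbb Q[s_0,\dots,s_m].$$
Then $R$ is the coordinate ring of a smooth affine open subset $V$ of $Y$, and $Y_+$ is the set of real points of $V$ at which all $s_j\geq 0$. By the Stone–Weierstrass theorem, $R$ is dense in the algebra $C(Y_+)$ of real continuous functions.

### 2.2 Characterization of the entry functions

A function of $t$ is *subtraction-free* if it is a quotient of two non-zero polynomials with non-negative integer coefficients. A function on $Y_+$ is *$\mathbb Q$-Nash* if it is algebraic over $\mathbb Q(t)$ and is, near every point of $Y_+$, the restriction of a real analytic function of the chart coordinates.

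**Definition 2.3.** A function $F:\mathbb R^k_{>0}\to\mathbb R_{>0}$ is *admissible* if $F=\omega\Phi$, where $\omega$ is subtraction-free and $\Phi$ is a positive $\mathbb Q$-Nash function on some $Y_+$.

A *matrix of monomials* is a square matrix $B(t)$ with total support whose non-zero entries have the form $t^\alpha$, with $\alpha\in\mathbb Z^k$ and coefficient one.

**Theorem 2.4.**

1. *For every admissible function $F$, there is a symmetric matrix of monomials $B(t)$ such that*
$$\mathcal S(B(t))_{11}=\frac{F(t)}{1+F(t)}\qquad\text{for all }t\in\mathbb R^k_{>0}.$$
2. *For every matrix of monomials $B(t)$, there is an integer $r\ge1$ such that the odds of every proper entry of $\mathcal S(B(t_1^r,\dots,t_k^r))$ are admissible.*

The first part is proved in Sections 3 and 4, and the second in Section 5. We first explain how the theorem answers our question.

**Corollary 2.5.** *A function $f:\mathbb R\to(0,1)$ is an entry function if and only if*
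$$\frac{f(p)}{1-f(p)}=F(e^{-\lambda_1p},\dots,e^{-\lambda_kp})$$
*for some admissible function $F$ and some real numbers $\lambda_1,\dots,\lambda_k$.*

*Proof.* Given $F$, take $B$ from Theorem 2.4(1) and put $A=B(e^{-\lambda_1},\dots,e^{-\lambda_k})$. Then $A^{(p)}=B(e^{-\lambda_1p},\dots,e^{-\lambda_kp})$. Conversely, given $A$, apply Theorem 2.4(2) to the matrix which has a separate variable at each non-zero position of $A$. ∎

We say that $A$ has *rational costs* if $\log a_{ij}\in\mathbb Q$ whenever $a_{ij}>0$. In this case the condition at infinity disappears.

**Corollary 2.6.** *A function $f:\mathbb R\to(0,1)$ is an entry function of a matrix with rational costs if and only if it is real analytic and algebraic over $\mathbb Q(e^{-p})$.*

*Proof.* If the costs are rational, then $A^{(p)}=B(e^{-p/r})$ for an integer $r$ and a matrix of monomials in one variable. Necessity follows from Theorem 2.4(2).

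Conversely, let $F(t)$ be the odds of $f(-r\log t)$. By Puiseux's theorem, we can choose the integer $r\geq1$ so that $F$ is meromorphic at $0$ and at $\infty$. Let $m_0$ and $m_\infty$ be the exponents of its leading terms at these points, and put $\omega=t^{m_0}(1+t)^{m_\infty-m_0}$. Then $F/\omega$ is positive and $\mathbb Q$-Nash on $[0,\infty]$. Take $B$ from Theorem 2.4(1), and put $A=B(e^{-1/r})$. ∎

**Corollary 2.7.** *For $x\in[0,1]$, the following are equivalent:*

1. *$x$ is algebraic;*
2. *$x$ is an entry of $\mathcal S(A_0)$ for a zero-one matrix $A_0$ with total support;*
3. *$x$ is an entry of $X(\infty)$ for a matrix with entries in $\{1,2\}$;*
4. *$x$ is an entry of $X(\infty)$ for a matrix with total support.*

*Proof.* The identity matrix accounts for $0$ and $1$. For other values, Corollary 2.6 applied to constant functions shows that (1) and (2) are equivalent, since $A^{(0)}$ is a zero-one matrix.

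Let $A_0$ mark the entries of $A$ which belong to an optimal permutation. The optimal face consists of the bistochastic matrices supported by $A_0$. Its point of maximal entropy is $\mathcal S(A_0)$, so $X(\infty)=\mathcal S(A_0)$ (Sharify et al., 2011, §2). Hence (4) implies (2). Adding one to all the entries of $A_0$ shows that (2) implies (3), and (3) clearly implies (4). ∎

**Remark 2.8.** Corollary 2.6 applies to every polynomial in $s=1/(1+e^p)$ which has rational coefficients and maps $[0,1]$ into $(0,1)$. Hence every continuous function $[0,\infty]\to[0,1]$ is a uniform limit of entry functions. Zero entries cannot be avoided in Corollary 2.6, since all the entries of $X(0)$ equal $1/n$ when $A$ is positive of order $n$.

## 3. Realization by a matrix of rational functions

Let $\theta$ be a root of a polynomial $P$ with coefficients in $R$. We look for a symmetric matrix $N$ over $R$, and for polynomials $z_i,w_i,\varepsilon$, such that
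$$z_iw_i=\varepsilon,\qquad \sum_jN_{ij}z_j\equiv w_i \pmod P .$$
The matrix with entries $z_i(\theta)N_{ij}z_j(\theta)/\varepsilon(\theta)$ then has unit line sums.

These equations force the tensor $\sum_i z_i\otimes w_i$ to be symmetric modulo $P$. This is a nonlinear condition on the $z_i$, with no coefficients to adjust. We first give a general solution of it, and then arrange that $N$ is positive.

### 3.1 An identity for descents

For $\pi\in\mathfrak S_d$, let $\operatorname{Des}\pi$ be the set of $j\in\{1,\dots,d-1\}$ such that $\pi(j)>\pi(j+1)$. For a monic polynomial $P$ of degree $d$, with successive derivatives $P^{(j)}$, put
$$g_\pi=\prod_{j\in\operatorname{Des}\pi}P^{(j)},\qquad \bar g_\pi=\prod_{j\in\{1,\dots,d-1\}\setminus\operatorname{Des}\pi}P^{(j)},\qquad D=g_\pi\bar g_\pi=\prod_{j=1}^{d-1}P^{(j)} .$$

**Lemma 3.1.** *The polynomial $E(x,y)=\sum_{\pi\in\mathfrak S_d}g_\pi(x)\bar g_\pi(y)$ satisfies*
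$$E(x,y)=\prod_{j=0}^{d-1}\frac{P^{(j)}(x)-P^{(j)}(y)}{x-y}.$$
*In particular, it is symmetric and divisible by $(P(x)-P(y))/(x-y)$.*

*Proof.* This is a polynomial identity in $x$, $y$ and the coefficients of $P$. We may therefore assume that all of them are real and that $x\ne y$. Put
$$f_j(s)=P^{(j)}(y+s(x-y)),\qquad \delta_j=\frac{f_j(1)-f_j(0)}{x-y}.$$
Then $f_j'=(x-y)f_{j+1}$ and $f_d=d!$. Let $K_j(s,s')$ be $f_j(1)$ if $s>s'$, and $f_j(0)$ otherwise. We have
$$\int_0^1K_j(s,s')f_{j+1}(s')\,ds'=\frac{f_j(1)\bigl(f_j(s)-f_j(0)\bigr)+f_j(0)\bigl(f_j(1)-f_j(s)\bigr)}{x-y}=\delta_jf_j(s).$$
Integrating successively in $s_d,\dots,s_1$, we obtain
$$d!\int_{[0,1]^d}\prod_{j=1}^{d-1}K_j(s_j,s_{j+1})\,ds=\delta_{d-1}\cdots\delta_1\int_0^1f_1=\delta_{d-1}\cdots\delta_0 .$$
The points whose coordinates have the relative order $\pi$ form a simplex of volume $1/d!$, on which the integrand is $g_\pi(x)\bar g_\pi(y)$. So the left-hand side is $E(x,y)$. ∎

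Counting descent sets by iterated integrals is classical; see de Bruijn (1970). For two distinct roots $x,y$ of a cubic, the lemma reads
$$1+2\rho_1+2\rho_2+\rho_1\rho_2=0,\qquad \rho_j=P^{(j)}(x)/P^{(j)}(y).$$
It may be viewed as an algebraic form of Thom's lemma, by which the signs of the derivatives distinguish the real roots of a polynomial.

### 3.2 Choice of a primitive element

The $g_\pi(\theta)$ will be scaling factors, so we need all the derivatives of $P$ to be positive at $\theta$. The first step of the next proof is the normalization argument of Artin & Mazur (1965); see also Bochnak, Coste & Roy (1998, §8.4).

**Lemma 3.2.** *Let $\Phi$ be a positive $\mathbb Q$-Nash function on $M=Y_+$, of degree $d$ over $\mathbb Q(t)$, and let $R$ be as in (T3). There are a monic polynomial $P\in R[y]$ of degree $d$, a function $\theta\in C(M)$ and polynomials $\phi_1,\phi_2\in R[y]$ such that, everywhere on $M$,*
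$$P(\theta)=0,\qquad \theta,\ P'(\theta),\dots,P^{(d)}(\theta),\ \phi_1(\theta),\ \phi_2(\theta)>0,\qquad \Phi=\frac{\phi_1(\theta)}{\phi_2(\theta)}. \tag{3.1}$$

*Proof.* Let $\widetilde R$ be the integral closure of $R$ in the field $K=\mathbb Q(t)(\Phi)$. It is a finite $R$-module. The complex variety $\widetilde V=\operatorname{Spec}(\widetilde R\otimes_{\mathbb Q}\mathbb C)$ is normal, of pure dimension $k$, and finite over $V_{\mathbb C}$.

*The branch defined by $\Phi$ is isolated.* At a point $v\in M$, an element of $\widetilde R$ defines a meromorphic germ which is integral over the ring of convergent power series. This ring is integrally closed, so the germ is analytic. Evaluation therefore defines a continuous section $\iota:M\to\widetilde V$, which extends holomorphically near each $v$.

The analytic local ring of a normal variety is a domain (Zariski, 1948). The section maps the analytic local ring of $\widetilde V$ at $\iota(v)$ onto that of $V_{\mathbb C}$ at $v$. Both have dimension $k$, so this map is an isomorphism. Let $\widetilde M$ be the compact set of complex points of $\widetilde V$ above $M$. We have shown that $\iota(M)$ is open and closed in $\widetilde M$, so its indicator function $I$ is continuous.

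*Choice of $\theta$.* Fix $\delta>0$. The fibre above $v\in M$ is finite and stable under conjugation, and $\iota(v)$ is real. Hence some element of $\widetilde R\otimes\mathbb R$ agrees with $I$ on this fibre. By compactness, it is within $\delta$ of $I$ above a neighbourhood of $v$.

A partition of unity gives a finite combination of elements of $\widetilde R$, with coefficients in $C(M)$, which is within $\delta$ of $I$ on $\widetilde M$. Approximating the coefficients by elements of $R$, we get $\theta\in\widetilde R$ with $|\theta-I|<2\delta$ on $\widetilde M$. We regard $\theta$ as a function on $M$ through $\iota$.

Let $P$ be the characteristic polynomial of $\theta$ in $K/\mathbb Q(t)$. Its coefficients lie in $R$, since $R$ is integrally closed. For $v$ in a dense subset of $M$, the fibre has $d$ points, and the roots of $P$ are the values of $\theta$ at these points. So, as $\delta\to0$, we have $P\to y^d-y^{d-1}$ and $\theta\to1$ uniformly on $M$. The derivatives of orders $1,\dots,d$ of $y^d-y^{d-1}$ are positive at $1$. For small $\delta$, the same holds for $P$ at $\theta$, and $\theta>0$.

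*Expression of $\Phi$.* Since $P'(\theta)\ne0$, the element $\theta$ generates $K$. Euler's formula for the dual basis of $1,\theta,\dots,\theta^{d-1}$ under the trace gives $P'(\theta)\widetilde R\subset R[\theta]$.

The analytic local ring at $\iota(v)$ is faithfully flat over the corresponding localization of $\widetilde R$. Since $\Phi\in K$ is analytic at $v$, it belongs to this localization. Thus $h_v\Phi\in\widetilde R$ for some $h_v\in\widetilde R$ which does not vanish at $v$. By compactness, a finite sum $h=\sum h_v^2$ is positive on $M$, and $h\Phi\in\widetilde R$. Choose $\phi_1,\phi_2\in R[y]$ with $\phi_1(\theta)=P'(\theta)h\Phi$ and $\phi_2(\theta)=P'(\theta)h$. ∎

Replacing $P$ by $yP$ preserves (3.1), so we may always assume that $P$ has degree at least two.

### 3.3 Construction of the matrix

The parameter $a$ below will allow the entry to tend to $0$ or $1$ at the boundary of the orthant.

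**Proposition 3.3.** *Let $M$ be a compact space and $R$ a dense unital $\mathbb Q$-subalgebra of $C(M)$. Assume that (3.1) holds, with $\theta\in C(M)$, with $P,\phi_1,\phi_2\in R[y]$, and with $P$ monic of degree $d\ge2$. Let $a\in R$ satisfy $0\le a\le1$, and put $b=1-a$. There is a symmetric matrix*
$$N=\begin{pmatrix}a&b\nu^T\\ b\nu&H\end{pmatrix}$$
*of order $n=(d+1)!$, where the entries of $\nu$ and $H$ belong to $R$ and are positive on $M$, such that*
$$\mathcal S(N)_{11}=\frac{a\Phi}{a\Phi+b}\qquad\text{on }M .$$

*Proof.* We work in $\mathcal A=C(M)[y]/(P)$, and identify its elements with their row vectors of coordinates in the basis $1,y,\dots,y^{d-1}$. The polynomial
$$\chi=\frac{P(y)}{(y-\theta)P'(\theta)}$$
has continuous coefficients. It satisfies $\chi(\theta)=1$, and $g\chi=g(\theta)\chi$ for every $g\in\mathcal A$.

*Step 1: the scaling factors.* Let $\zeta\in C(M)[y]$ have degree less than $d$, with $\zeta(\theta)>0$. Put
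$$\kappa=y^{d-1}D\zeta,\qquad \psi=a\phi_1+b\phi_2,\qquad \varepsilon=\kappa^2\phi_1\psi,$$
and
$$h_0=\kappa\phi_1,\quad \bar h_0=y^{d-1}\zeta\psi,\qquad h_l=y^{l-1},\quad \bar h_l=y^{2d-1-l}D\zeta^2\phi_1\psi\quad(1\le l\le d).$$
Then $h_l\bar h_lD=\varepsilon$ for all $l$.

The indices of the matrix are the $n$ pairs $i=(l,\pi)$, with $0\le l\le d$ and $\pi\in\mathfrak S_d$. The first index is $*=(0,\mathrm{id})$. Define
$$z_i=h_lg_\pi,\qquad w_i=\bar h_l\bar g_\pi .$$
These polynomials are positive at $\theta$, and
$$z_iw_i=\varepsilon,\qquad z_*=\kappa\phi_1,\qquad w_*=az_*+b\kappa\phi_2. \tag{3.2}$$

We have
$$\sum_iz_i(x)w_i(y)=\sum_{l=0}^dh_l(x)\bar h_l(y)E(x,y). \tag{3.3}$$
By Lemma 3.1, $E$ is symmetric, and $(x-y)E=0$ in $\mathcal A\otimes\mathcal A=C(M)[x,y]/(P(x),P(y))$. So $x$ and $y$ can be exchanged in any factor multiplying $E$. It follows that
$$\sum_iz_i\otimes w_i\ \text{ is a symmetric tensor.} \tag{3.4}$$
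Lemma 3.1 also shows that $E(x,\theta)$ is a multiple of $\chi(x)$. Setting $y=\theta$ in (3.3) and dividing by $\varepsilon(\theta)$, we see that $\sum_i z_i/z_i(\theta)$ is a multiple of $\chi$. Its value at $\theta$ is $n$, so
$$\sum_i\frac{z_i}{z_i(\theta)}=n\chi\quad\text{in }\mathcal A. \tag{3.5}$$

By (3.2), the relation $Nz=w$ holds in $\mathcal A$ as soon as
$$\sum_{j\ne*}\nu_jz_j=\kappa\phi_2,\qquad \sum_{j\ne*}H_{ij}z_j=w_i-b\nu_iz_*\quad(i\ne*). \tag{3.6}$$

*Step 2: a positive solution with continuous coefficients.* Take $\zeta=\chi$. Then $z_*$, $\kappa\phi_2$ and all the $w_i$ are multiples of $\chi$, and (3.5) gives $\sum_{j\ne*}z_j/z_j(\theta)=(n-1)\chi$. Hence (3.6) is solved by
$$\nu^0_j=\frac{\kappa\phi_2}{(n-1)z_j}\bigg|_{y=\theta},\qquad H^0_{ij}=\frac{\kappa^2\phi_1}{(n-1)z_iz_j}\Bigl(\psi-\frac{b\phi_2}{n-1}\Bigr)\bigg|_{y=\theta}.$$
The matrix $H^0$ is symmetric. All these functions are positive on $M$, because $n\ge3$ and $b\phi_2(\theta)\le\psi(\theta)$.

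*Step 3: an exact solution over $R$.* Choose $\zeta$, $\nu^1$ and a symmetric $H^1$, with coefficients in $R$, uniformly close to $\chi$, $\nu^0$ and $H^0$. The polynomials of Step 1 now belong to $R[y]$.

Let $Z$ be the $(n-1)\times d$ matrix with rows $z_j$, $j\ne*$. Let $L$ be the zero-one matrix which selects the rows $(l,\mathrm{id})$, $1\le l\le d$. These rows are $1,y,\dots,y^{d-1}$, so $LZ$ is the identity. Define
$$\nu^T=(\nu^1)^T+\bigl(\kappa\phi_2-(\nu^1)^TZ\bigr)L .$$
Then $\nu^TZ=\kappa\phi_2$, which is the first equation of (3.6).

Let $W$ be the matrix with rows $w_i-b\nu_iz_*$, $i\ne*$. By (3.2), $Z^TW$ is the coordinate matrix of the tensor
$$\sum_iz_i\otimes w_i-a\,z_*\otimes z_*-b\,\bigl(z_*\otimes\kappa\phi_2+\kappa\phi_2\otimes z_*\bigr).$$
It is symmetric by (3.4). Put $\Delta=W-H^1Z$, so that $Z^T\Delta$ is symmetric too. Then
$$H=H^1+\Delta L+L^T\Delta^T-L^TZ^T\Delta L$$
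is symmetric, and
$$HZ=H^1Z+\Delta+L^T(\Delta^TZ-Z^T\Delta)=W .$$
This is the second equation of (3.6).

The entries of $\nu$ and $H$ belong to $R$. The formulas which define them are continuous in $(\zeta,\nu^1,H^1)$ for the uniform norm, and return $(\nu^0,H^0)$ at $(\chi,\nu^0,H^0)$. So these entries are positive if the approximations are close enough.

Finally, evaluate $Nz=w$ at $y=\theta$. The symmetric matrix with entries $z_i(\theta)N_{ij}z_j(\theta)/\varepsilon(\theta)$ is bistochastic, so it is $\mathcal S(N)$. Its first entry is $a\phi_1(\theta)/\psi(\theta)=a\Phi/(a\Phi+b)$. ∎

For a single number, the order of the matrix therefore depends only on the degree.

**Corollary 3.4.** *Every algebraic number $x\in(0,1)$ of degree $d$ equals $\mathcal S(N)_{11}$ for a symmetric matrix $N$ of order $(d+1)!$ with positive integer entries.*

*Proof.* For $d=1$, take an integer multiple of the bistochastic matrix of order two with diagonal entries $x$.

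Let $d\ge2$. Since $\mathbb Q(x)$ is dense in $\mathbb Q(x)\otimes\mathbb R$, it contains a number $\theta$ close to $1$ whose images under the other $d-1$ embeddings are close to $0$. This number generates $\mathbb Q(x)$, and its minimal polynomial $P$ is close to $y^d-y^{d-1}$. So (3.1) holds with $\Phi=x/(1-x)$ and $\phi_2=1$. Apply Proposition 3.3 with $M$ a point, $R=\mathbb Q$ and $a=1/2$, and clear denominators. ∎

## 4. Reduction to monomial entries

Two lemmas turn the matrix of Proposition 3.3 into a matrix of monomials. The first is a toric form of Pólya's theorem; results of this type go back to Handelman (1985).

**Lemma 4.1.** *Let $R$ be as in (T3). An element of $R$ which is positive on $Y_+$ is subtraction-free.*

*Proof.* Write the element as $Q(s)$, and let $Q_1,\dots,Q_l$ be equations of $V$, all with rational coefficients. By (T3), the compact subset of the simplex on which $Q\le0$ does not meet $V$. Hence $Q+C\sum_iQ_i^2$ is positive on the simplex for a large integer $C$.

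Homogenize this polynomial by means of $\sum_js_j=1$, and apply Theorem 2.2. The same element of $R$ is now a polynomial in the $s_j$ with non-negative rational coefficients. Each $s_j$ is subtraction-free. ∎

**Lemma 4.2.** *If $N(t)$ is a symmetric matrix with subtraction-free entries, there is a symmetric matrix of monomials $B(t)$ such that $\mathcal S(B(t))_{11}=\mathcal S(N(t))_{11}$.*

*Proof.* Divide $N$ by $N_{11}$. Then multiply each row and each column, except the first ones, by the product of the denominators of the entries. This does not change $\mathcal S(N)$. Now $N_{11}=1$, and every entry is a sum of at most $m$ monomials with coefficient one, for some $m$, repetitions being allowed.

Write $N_{ij}=\sum_{l\in\mathbb Z/m}N_{ij}^{[l]}$, where each term is a monomial or zero, $N_{ij}^{[l]}=N_{ji}^{[l]}$ and $N_{11}^{[0]}=1$. Put
$$B_{(i,l),(j,l')}=N_{ij}^{[l+l']}.$$
This matrix is symmetric, and all the line sums of its block $(i,j)$ equal $N_{ij}$. So the scaling factors of $N$, each repeated $m$ times, make $B$ bistochastic. By Theorem 2.1, $B$ has total support. The diagonal entry of $\mathcal S(B)$ at $(1,0)$ is $\mathcal S(N)_{11}$. ∎

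*Proof of Theorem 2.4(1).* Write $F=\omega\Phi$, with $\Phi$ positive and $\mathbb Q$-Nash on $Y_+$. Introduce a new variable $t_0$, and regard $\Phi$ as a function on $(Y\times\mathbb P^1)_+$. In (T3), use the product of a polytope of $Y$ with $[0,1]$. The ring $R$ then contains $a=t_0/(1+t_0)$.

Lemma 3.2 and Proposition 3.3 give a symmetric matrix $N(t_0,t)$ such that $\mathcal S(N)_{11}$ has odds $t_0\Phi(t)$. Its entries are subtraction-free, by Lemma 4.1 and because $a$ and $1-a$ are. They remain so after the substitution $t_0=\omega(t)$, which turns the odds into $F$. Lemma 4.2 completes the proof. ∎

**Example 4.3.** Let $F=\sqrt{1-t+t^2}$. Since $1-t+t^2=(1+t^3)/(1+t)$, we can take directly
$$N=\begin{pmatrix}1&1+t\\1+t&1+t+t^3+t^4\end{pmatrix}.$$
The odds of $\mathcal S(N)_{11}$ are $\sqrt{N_{11}N_{22}}/N_{12}=F$. Lemma 4.2, with $t=e^{-p}$, yields a matrix $A$ of order eight with integer costs. The first entry of $X(p)$ starts from $1/2$ at $p=0$, decreases until $p=\log2$, and returns to $1/2$ at infinity.

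## 5. Behaviour of the scaling at infinity

We now prove Theorem 2.4(2), which refines the Dirichlet series theorem of Sharify et al. (2011) to several parameters. We first determine the order of magnitude of each entry, and then apply the implicit function theorem. The exponents which appear are related to those of Cominetti & San Martín (1994), and to the scalings by maxima of Rothblum, Schneider & Schneider (1994).

### 5.1 Piecewise linear approximation

Let $G$ be the pattern of an $n\times n$ matrix with total support, viewed as the edge set of a bipartite graph. Its connected components are scaled independently, so we assume that it is connected. Let $U\subset\mathbb R^G$ be the space of vectors of the form $(v_i+v'_j)_{(i,j)\in G}$. For $c\in\mathbb R^G$, let $\Xi(c)$ be the unique vector of $c+U$ such that the entrywise exponential $\exp(-\Xi(c))$ is bistochastic.

Let $T$ be a spanning tree of $G$. Let $\Gamma$ be the $T\times G$ matrix whose row $e$ is the vector of $U$ equal to $1$ on $e$ and to $0$ on the rest of $T$. These rows form a basis of $U$. Row $e$ has entries $0,\pm1$, and is supported by the edges joining the two components of $T\setminus\{e\}$.

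A vector $x\in\mathbb R^G$ has unit line sums if and only if $\Gamma x=\beta$, where $\beta\in\mathbb Z^T$ is the image under $\Gamma$ of any perfect matching. For $x>0$, we have $\Gamma\operatorname{diag}(x)\Gamma^T\succeq\operatorname{diag}(x_e)_{e\in T}$, so
$$\det\bigl(\Gamma\operatorname{diag}(x)\Gamma^T\bigr)\ge\prod_{e\in T}x_e. \tag{5.1}$$
In particular, $\Xi$ is analytic by the implicit function theorem.

**Lemma 5.1.** *There are a constant $C$ and a map $\mu:\mathbb R^G\to\mathbb R^G_{\ge0}$ such that*
$$\mu(c)\in c+U,\qquad \|\Xi(c)-\mu(c)\|_\infty\le C\qquad\text{for all }c .$$
*Moreover, $\mathbb R^G$ is covered by finitely many rational polyhedral cones, on each of which $\mu$ is linear with rational coefficients.*

*Proof.* We first show that $\Xi$ is $2n$-Lipschitz for the sup norm. Let $x=\exp(-\Xi(c))$. The derivative $\dot\xi$ of $\Xi$ in a direction $\dot c$ satisfies $\dot\xi\in\dot c+U$ and $\Gamma\operatorname{diag}(x)\dot\xi=0$. It is therefore the residual of a weighted least squares problem.

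The solution of a weighted least squares problem of full column rank is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal & Teboulle, 1990). So $\dot\xi$ is a convex combination of vectors of $\dot c+U$ which vanish on a spanning tree. Each non-zero coordinate of such a vector is an alternating sum of $\dot c$ along a cycle. This gives $\|\dot\xi\|_\infty\le2n\|\dot c\|_\infty$.

Let $\sigma$ range over the $m$ perfect matchings of $G$. Let $\mathcal B$ be the set of vectors $\mu$ of the form
$$\mu_e=\min_{\sigma\ni e}\gamma_\sigma,\qquad\text{where }\gamma\in\mathbb R^m,\ \min_\sigma\gamma_\sigma=0 .$$
It is a finite union of rational polyhedral cones. The convex combination $x$ of the matchings with weights proportional to $\exp(-\gamma_\sigma)$ satisfies $\|\mu+\log x\|_\infty\le\log m$. By Birkhoff's theorem, every bistochastic matrix with pattern $G$ arises in this way. Since $\Xi$ fixes $-\log x$, we get
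$$\|\Xi(\mu)-\mu\|_\infty\le C:=(2n+1)\log m\qquad(\mu\in\mathcal B).$$

The projection $\mathcal B\to\mathbb R^G/U$ is injective. Indeed, if $\mu-\mu'\in U$, then $\Xi(\lambda\mu)=\Xi(\lambda\mu')$, so $\lambda\|\mu-\mu'\|_\infty\le2C$ for all $\lambda>0$. It is also surjective: its image is a closed cone, which lies within a bounded distance of every point because each $\Xi(c)$ is within $\log m$ of $\mathcal B$.

Define $\mu(c)$ as the unique point of $\mathcal B\cap(c+U)$. The estimate follows from $\Xi(c)=\Xi(\mu(c))$. The graph of $\mu$ is a finite union of rational polyhedral cones, which gives the last assertion. ∎

### 5.2 Analytic extension to the boundary

Let $B(t)$ be a matrix of monomials with pattern $G$. Write $B(t)=\exp(-c(u))$, where $c$ is linear, and put $x(t)=\mathcal S(B(t))$.

After a substitution $t\mapsto(t_1^r,\dots,t_k^r)$, the linear pieces of the functions $\mu_e(c(u))$ have integer coefficients. By (T2), we can choose $Y$ so that these functions are linear and totally ordered on each maximal cone. Fix such a cone, with chart coordinates $q$, and write $\mu_e(c(u))=\langle\alpha_e,u\rangle$ on it.

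**Proposition 5.2.** *The functions $y_e=t^{-\alpha_e}x_e(t)$ extend to positive analytic functions on a neighbourhood in $Y_+$ of the cube $q\in[0,1]^k$. They are algebraic over $\mathbb Q(t)$, and their Taylor coefficients at any vertex of the cube lie in a number field.*

*Proof.* On the cone, $|\log y_e|\le C$ by Lemma 5.1. The vector $(\langle\alpha_e,u\rangle)_e-c(u)$ lies in $U$ on the cone, and hence for all $u$ by linearity. Thus $\log y\in U$, which means that
$$y_{e'}=\prod_{e\in T}y_e^{\Gamma_{ee'}}\qquad(e'\in G). \tag{5.2}$$

Take for $T$ a minimum spanning tree for the order of the $\mu_e$ on the cone. If $\Gamma_{ee'}\ne0$, then $\mu_{e'}\ge\mu_e$ there. By (T1), $t^{\alpha_{e'}-\alpha_e}$ is then a monomial in $q$ with non-negative exponents.

The equation $\Gamma x=\beta$ reads $\sum_{e'}\Gamma_{ee'}t^{\alpha_{e'}-\alpha_e}y_{e'}=\beta_et^{-\alpha_e}$. Its left-hand side is bounded on the cone, and $\langle\alpha_e,u\rangle\ge0$ there. So $\alpha_e=0$ whenever $\beta_e\ne0$, and the equation is equivalent to
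$$\sum_{e'\in G}\Gamma_{ee'}\,t^{\alpha_{e'}-\alpha_e}\,y_{e'}=\beta_e\qquad(e\in T). \tag{5.3}$$

By (5.2), this is a square system of Laurent polynomial equations in $(y_e)_{e\in T}$, with coefficients in $\mathbb Z[q]$. Its Jacobian matrix with respect to $(\log y_e)_{e\in T}$ is
$$\operatorname{diag}(t^{-\alpha_e})_{e\in T}\;\Gamma\operatorname{diag}(x)\Gamma^T .$$
By (5.1), its determinant is at least $\prod_{e\in T}y_e\ge\exp(-2nC)$ on the cone.

Let $q^0\in[0,1]^k$, and let $y^0$ be a cluster value of $y$ as $q\to q^0$ in $(0,1]^k$. Then $y^0$ is a positive nonsingular solution of (5.3) at $q^0$. The implicit function theorem gives a positive analytic solution $\tilde y(q)$ near $q^0$. When all $q_i>0$, the matrix $(t^{\alpha_e}\tilde y_e)$ is bistochastic and is a diagonal scaling of $B(t)$. So $\tilde y=y$ at these points by Theorem 2.1, which gives the extension.

A nonsingular solution of a square polynomial system is algebraic over the field of the coefficients. Hence $y$ is algebraic over $\mathbb Q(t)$, and $y^0$ is algebraic over $\mathbb Q$ if $q^0$ is a vertex. Implicit differentiation then shows that all the Taylor coefficients at $q^0$ lie in $\mathbb Q(y^0)$. ∎

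*Proof of Theorem 2.4(2).* Let $(i,j)$ be a proper position. The odds of the entry are $F=x_{ij}/\sum_{l\ne j}x_{il}$. The function
$$\rho(u)=\mu_{ij}(c(u))-\min_{l\ne j,\ (i,l)\in G}\mu_{il}(c(u))$$
is continuous, and is linear with integer coefficients on each maximal cone.

Say that a function has *type* $\rho$ if, near the cube of each maximal cone, it is $t^\alpha$ times a positive analytic function, where $\alpha$ is the linear part of $\rho$ on that cone. By Proposition 5.2 and (T1), $F$ has type $\rho$. It remains to find a subtraction-free function of the same type.

Let $h$ be the concave function of (T2). For a large integer $m$, both $mh$ and $\rho+mh$ are concave. For either of these two functions $g$, let $Q_g$ be the sum of the monomials $t^\alpha$ over the linear parts $\alpha$ of $g$. Since $g$ is the minimum of its linear parts, (T1) shows that $Q_g$ has type $g$.

So $\omega=Q_{\rho+mh}/Q_{mh}$ is subtraction-free and has type $\rho$. Therefore $F/\omega$ is positive and $\mathbb Q$-Nash on $Y_+$. ∎

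### 5.3 Coefficients of the Dirichlet series

**Corollary 5.3.**

1. *For every matrix $A$ with total support, the coefficients of the Dirichlet series of the entries of $X(p)$ lie in a real number field.*
2. *Let $g(p)=\sum_j\gamma_je^{-c_jp}$ be a finite sum with real algebraic coefficients $\gamma_j$ and arbitrary real exponents $c_j$. Assume that $0<g(p)<1$ for large $p$. Then, for every $K>0$, there is an entry function $f$ such that $f(p)=g(p)+O(e^{-Kp})$ as $p\to\infty$.*

*Proof.* (1) Apply Proposition 5.2 to each component, with one variable for each non-zero entry. The path $p\ge0$ is a ray in the space of $u$, so it stays in one maximal cone. Along it, each $q_i$ is either identically one or a decreasing exponential. Substituting these in the Taylor series at the limiting vertex gives the Dirichlet series.

(2) Factor out the leading terms of $g$ and $1-g$. The odds of $g$ become
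$$e^{-\lambda_0p}\,\Psi(s_1,\dots,s_k),\qquad s_i=\frac{t_i}{1+t_i},\quad t_i=e^{-\lambda_ip}.$$
Here $\lambda_1,\dots,\lambda_k>0$, and $\Psi$ is a rational function with real algebraic coefficients, regular and positive at the origin.

Let $\Phi$ be the Taylor polynomial of $\Psi$ of degree $m-1$, plus $C\sum_is_i^m$. For a large integer $C$, it is positive on $[0,1]^k=((\mathbb P^1)^k)_+$. So $t_0\Phi$ is admissible. By Corollary 2.5, $e^{-\lambda_0p}\Phi$ gives the odds of an entry function. These differ from the odds of $g$ by a factor $1+O(\max_i s_i^m)$, and it suffices to take $m$ large. ∎

## 6. Conclusion

We described all the functions which occur as entries of the bistochastic scaling of $A^{(p)}$. For rational costs, every analytic function with values in $(0,1)$ which is algebraic over $\mathbb Q(e^{-p})$ occurs. Every algebraic number of $[0,1]$ occurs in the solution of maximal entropy of an assignment problem with only two distinct costs. Any further restriction on an individual entry must therefore depend on the order of the matrix or on its structure.

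We did not try to make the matrices small. For a number of degree $d$, a positive integer matrix of order $(d+1)!$ suffices, and we do not know whether a polynomial order is possible. The order of the matrices of monomials also depends on the approximations of Section 3 and on the exponent in Pólya's theorem, which we have not estimated.
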